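# On the Constant in Best Approximation by Ridge Functions

Claude

*Autonomous unpublished manuscript*

Maiorov proved that the deviation in $L_2$ of the Sobolev class $W_2^{r,d}$ from the sums of $n$ ridge functions has order $n^{-r/(d-1)}$, with unspecified constants depending on $r$ and $d$. We determine the asymptotic constant to within a factor less than $\sqrt e$ for all $r$ and $d$. The estimates are uniform in the dimension and become an asymptotic equality as $d\to\infty$. For $d=2$ we also prove that the normalized deviation has a limit.

## 1. INTRODUCTION

A ridge function on $\mathbf R^d$, $d\ge2$, is a function $h(a\cdot x)$ with $a\in\mathbf R^d$ and $h$ locally integrable on $\mathbf R$. For a finite subset $A$ of the unit sphere $S^{d-1}$, let $M(A)$ be the linear span of the ridge functions with directions in $A$, and put
$$M_n=\bigcup\{M(A):\operatorname{card}A\le n\}.$$

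Maiorov [11] showed that $M_n$ approximates the Sobolev class $W_2^{r,d}$ in $L_2$ with order $n^{-r/(d-1)}$. Other norms were treated by Gordon, Maiorov, Meyer and Reisner [5] and by Maiorov [12]. Geuchen, Salanevich, Schavemaker and Voigtlaender [4] repaired a gap in [12] and covered multivariate ridge functions. Konovalov, Leviatan and Maiorov [7] obtained the order in $L_2$ already for radial functions.

All these results are order estimates. They do not give the size of the constant or its dependence on $d$. Since the order is attained with fixed directions, they also leave open whether anything is gained by adapting the directions to the function. We address these questions in the original setting of [11].

Let $L_2$ be the space of real square integrable functions on the unit ball $B^d$, extended by zero to $\mathbf R^d$. Put
$$\hat f(u)=(2\pi)^{-d/2}\int f(x)e^{iu\cdot x}dx,\qquad \|\mathscr D^\rho f\|_2^2=\int_{\mathbf R^d}|u|^{2\rho}|\hat f(u)|^2du .$$
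The class $W_2^{r,d}$ consists of all $f\in L_2$ with $\|\mathscr D^\rho f\|_2\le1$ for $0\le\rho\le r$. Write $\operatorname{dist}(f,M)=\inf_{g\in M}\|f-g\|_{L_2(B^d)}$. The deviations for free and for fixed directions are
$$E_{n,d}=\sup_{f\in W_2^{r,d}}\operatorname{dist}(f,M_n),\qquad E^*_{n,d}=\inf_{\operatorname{card}A\le n}\ \sup_{f\in W_2^{r,d}}\operatorname{dist}(f,M(A)).$$

Set $m=d-1$, $N_k=\binom{k+m}{m}$ and $\nu_k=k+d/2$. For $n\ge1$ let
$$k_0=\min\{k:N_k>n\},\qquad \nu=\nu_{k_0}.$$
Since $(k+1)^m\le m!\,N_k\le\nu_k^m$, we have
$$(m!\,n)^{1/m}<\nu\le(m!\,n)^{1/m}+d/2. \tag{1}$$
Finally, let $\alpha=2r/(d-1)$ and define positive numbers $\gamma,\Gamma$ by
$$\gamma^2=\frac{\alpha^\alpha}{(1+\alpha)^{1+\alpha}},\qquad
\Gamma^2=\begin{cases}\alpha^\alpha(1-\alpha)^{1-\alpha},&\alpha\le1/2,\\ \alpha^{\alpha/(1-\alpha)},&\alpha>1/2,\end{cases}$$
where $\Gamma^2=1/e$ for $\alpha=1$. They satisfy (see the Appendix)
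$$\frac1{\sqrt{e(1+\alpha)}}<\gamma,\qquad \Gamma<\frac1{\sqrt{1+\alpha}},\qquad \frac\Gamma\gamma\le e^{\alpha^2}\ \text{ if }\alpha\le\tfrac12. \tag{2}$$
In particular $\Gamma/\gamma<\sqrt e$.

**THEOREM 1.** *Fix $r>0$, and let $n\ge1$, $d\ge2$.*

(a) *As $n+d\to\infty$,*
$$(\gamma-o(1))\,\nu^{-r}\le E_{n,d}\le(\Gamma+o(1))\,\nu^{-r}.$$

(b) *As $n+d\to\infty$, $E^*_{n,d}=(1+o(1))\,\nu^{-r}$.*

(c) *For $d=2$ the limit $\lim_{n\to\infty}n^rE_{n,2}$ exists.*

For fixed $d$, part (a) and (1) give
$$\gamma\le\liminf_{n\to\infty}\big((d-1)!\,n\big)^{\frac r{d-1}}E_{n,d}\le\limsup_{n\to\infty}\big((d-1)!\,n\big)^{\frac r{d-1}}E_{n,d}\le\Gamma .$$
For example, when $r=1$ these limits lie in $[0.384,0.5]$ for $d=2$, in $[0.5,0.607]$ for $d=3$, and in $[0.845,0.850]$ for $d=21$. The theorem has three further consequences.

* For all $n\ge1$ and $d\ge2$, the ratio of $E_{n,d}$ to $(d\,n^{1/(d-1)})^{-r}$ lies between two positive constants depending only on $r$.
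* As $d\to\infty$, we have $E_{n,d}=(1+o(1))(k_0+d/2)^{-r}$ uniformly in $n$.
* For fixed $r,d$ and large $n$, free directions are strictly better than the best fixed ones. The gain $E^*_{n,d}/E_{n,d}$ lies between $\sqrt{1+\alpha}$ and $\sqrt{e(1+\alpha)}$.

We do not find the exact constant for a fixed $d$, and we do not prove that the limit exists for $d\ge3$.

We now outline the proof and indicate what is borrowed. In Section 2 we expand a function in orthogonal polynomials on the ball and compare the expansion with the Sobolev norm, with constants tending to one. In Section 3 the distance from $M(A)$ is expressed through homogeneous polynomials vanishing on $A$. This reduction is known; see Logan and Shepp [9], Louis [10], Oskolkov [15], and Maiorov, Oskolkov and Temlyakov [14]. Part (b), included for comparison, is a Sobolev space form of the resolution bounds of Logan [8] and Louis [10].

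Section 4 contains two finite-dimensional results. The first produces vectors that are badly approximated for every $A$. As in [11, 13], all $A$ are handled at once by counting signs of polynomials. We combine the count with a concentration inequality, so that no constant factor is lost. The second result constructs random directions that serve all degrees simultaneously. For a single degree, the rule by which we draw them is familiar from determinantal processes [6] and low-rank approximation [2, 3]. The additional idea here is to let the degree decrease as the directions are drawn.

Theorem 1 is proved in Section 5, and the classical facts we use are collected in the Appendix. The letters $c,c_0$ denote absolute positive constants, and $s=\lceil r\rceil$.

## 2. THE SOBOLEV NORM AND THE ORTHOGONAL SYSTEM ON THE BALL

Let $\mathscr P_k$ be the space of restrictions to $S^{d-1}$ of real homogeneous polynomials of degree $k$. We give it the inner product $(\cdot,\cdot)$ and the norm $\|\cdot\|$ defined by surface measure. Then $\dim\mathscr P_k=N_k$ and $\mathscr P_k\subset\mathscr P_{k+2}$, and spaces whose degrees have opposite parity are orthogonal.

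Let $H=L_2((0,\infty),d\lambda/\lambda)$. For $\mu>0$ put $\varphi_\mu=\sqrt{2\mu}\,J_\mu$, where $J_\mu$ is the Bessel function. By (A.1), each system $\varphi_\mu,\varphi_{\mu+2},\dots$ is orthonormal in $H$. By (A.3), the formula
$$\hat f(\lambda\omega)=\lambda^{-d/2}\sum_{k\ge0}i^k\varphi_{\nu_k}(\lambda)F_k(\omega),\qquad\lambda>0,\ \omega\in S^{d-1}, \tag{3}$$
defines an isometry $f\mapsto(F_k)$ of $L_2$ onto $\bigoplus_k\mathscr P_k$. We call the $F_k$ the *components* of $f$. A function with finitely many nonzero components is a polynomial on $B^d$.

For $\mu>1$ the recurrence in (A.2) reads
$$\frac{\varphi_\mu}{\lambda}=\frac12\left(\frac{\varphi_{\mu-1}}{\sqrt{\mu(\mu-1)}}+\frac{\varphi_{\mu+1}}{\sqrt{\mu(\mu+1)}}\right).$$
Applying it $s$ times, we obtain for $\mu>s$
$$\lambda^{-s}\varphi_\mu=2^{-s}\sum_{\sigma\in\{\pm1\}^s}b_{\mu,\sigma}\,\varphi_{\mu+\sigma_1+\dots+\sigma_s},\qquad(\mu+s)^{-s}\le b_{\mu,\sigma}\le(\mu-s)^{-s}. \tag{4}$$
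This identity yields an inequality of Jackson type and one of Bernstein type.

**LEMMA 1.** *For every $f\in L_2$,*
$$\sum_k(\nu_k-s)_+^{2r}\|F_k\|^2\le\|\mathscr D^rf\|_2^2 .$$

*Proof.* Let $k$ run over the indices of one parity with $\nu_k>s$, and let $g=\sum x_k\varphi_{\nu_k}$ be a finite sum. For fixed $\sigma$ the functions $\varphi_{\nu_k+\sigma_1+\dots+\sigma_s}$ are orthonormal. Hence (4) and the triangle inequality give
$$\|\lambda^{-s}g\|_H^2\le\sum(\nu_k-s)^{-2s}|x_k|^2 .$$
Also $\|g\|_H^2=\sum|x_k|^2$. By (A.4), the displayed inequality remains true with the exponents $-s,-2s$ replaced by $-r,-2r$. By duality,
$$\sum(\nu_k-s)^{2r}|\langle v,\varphi_{\nu_k}\rangle_H|^2\le\|\lambda^rv\|_H^2,\qquad v\in H .$$
Apply this to $v(\lambda)=\lambda^{d/2}\hat f_\pm(\lambda\omega)$, where $f_+$ and $f_-$ are the even and odd parts of $f$, and integrate over $\omega$. Since $\|\mathscr D^rf\|_2^2=\|\mathscr D^rf_+\|_2^2+\|\mathscr D^rf_-\|_2^2$, the lemma follows. ∎

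**LEMMA 2.** *Let $l$ be a positive integer and $h=2l+2s+2$. Let $k_1,\dots,k_T$ be nonnegative integers at mutual distances at least $h$, and let $G_t\in\mathscr P_{k_t}$. There is an $f\in L_2$ whose components are*
$$F_{k_t+2j}=x_{tj}G_t\quad(0\le j\le l+s),\qquad\sum_jx_{tj}^2=1,$$
*all others being zero, such that*
$$\|\mathscr D^\rho f\|_2^2\le\sum_t\big[(1+1/l)(\nu_{k_t}+h)\big]^{2r}\|G_t\|^2,\qquad0\le\rho\le r .$$

*Proof.* We may assume that all $G_t\ne0$. Put $L_t=(1+1/l)(\nu_{k_t}+h)$ and
$$g_t=\sum_{j=0}^l\varphi_{\nu_{k_t}+s+2j},\qquad\psi_t=\lambda^{-s}g_t .$$
By (4), $\psi_t$ is a combination of the $l+s+1$ functions $\varphi_{\nu_{k_t}+2j}$, $0\le j\le l+s$. Its coefficients are positive and their sum is at least $(l+1)(\nu_{k_t}+h)^{-s}$. Since $\|g_t\|_H^2=l+1$, the Cauchy–Schwarz inequality gives
$$\frac{\|g_t\|_H^2}{\|\psi_t\|_H^2}\le\frac{l+s+1}{l+1}(\nu_{k_t}+h)^{2s}\le L_t^{2s}.$$
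By (3), the formula
$$\hat f_t(\lambda\omega)=i^{k_t}\lambda^{-d/2}\frac{\psi_t(\lambda)}{\|\psi_t\|_H}\,\frac{G_t(\omega)}{\|G_t\|}$$
defines a function $f_t\in L_2$.

The functions $\hat f_t$ are orthonormal, and the functions $|u|^s\hat f_t$ are orthogonal with norms at most $L_t^s$. Indeed, for degrees of opposite parity the spherical factors are orthogonal. For degrees of equal parity the radial factors involve disjoint parts of one orthonormal system. Thus (A.4) gives
$$\Big\|\mathscr D^\rho\sum_ty_tf_t\Big\|_2^2\le\sum_tL_t^{2\rho}|y_t|^2,\qquad0\le\rho\le s .$$
As $L_t\ge1$, the function $f=\sum_t\|G_t\|f_t$ has the required properties. ∎

## 3. THE DISTANCE FROM RIDGE FUNCTIONS IN TERMS OF COMPONENTS

For a finite set $A\subset S^{d-1}$ let
$$Z_k(A)=\{F\in\mathscr P_k:F(a)=0\text{ for all }a\in A\},$$
and let $Q_{k,A}$ be the orthogonal projection of $\mathscr P_k$ onto $Z_k(A)$. Define $e_k(a)\in\mathscr P_k$ by $(F,e_k(a))=F(a)$ for $F\in\mathscr P_k$. Then $Z_k(A)$ is the orthogonal complement of the vectors $e_k(a)$, $a\in A$.

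We include a proof of the known reduction mentioned in the Introduction.

**LEMMA 3.** *For every $f\in L_2$,*
$$\operatorname{dist}(f,M(A))^2=\sum_k\|Q_{k,A}F_k\|^2 .$$

*Proof.* It suffices to show that a function $v\in L_2$ with components $V_k$ is orthogonal to $M(A)\cap L_2$ if and only if $V_k\in Z_k(A)$ for all $k$.

If $v$ is orthogonal to this space, then $\hat v(\lambda a)=0$ for $a\in A$ and $\lambda>0$. The series (3) converges pointwise, because convergence in $L_2(B^d)$ implies uniform convergence of Fourier transforms. The numbers $V_k(a)$ grow at most polynomially in $k$. If $k$ were the first index with $V_k(a)\ne0$, then by (A.2) the function $\hat v(\lambda a)$ would have exact order $\lambda^k$ as $\lambda\to0$. Hence all $V_k(a)$ vanish.

Conversely, let $V_k\in Z_k(A)$ for all $k$. By truncation we may assume that only finitely many components are nonzero, so that $v$ is bounded. For $a\in A$, the transform $\hat v$ vanishes on the line $\mathbf Ra$. Therefore $v$ has zero integral over almost every hyperplane $a\cdot x=t$, and it annihilates every ridge function with direction $a$. ∎

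Since $Z_k(A)\subset Z_{k+2}(A)$, we have
$$\|Q_{k,A}G\|\le\|Q_{k+2,A}G\|,\qquad G\in\mathscr P_k. \tag{5}$$
Consequently the function of Lemma 2 satisfies, for every $A$,
$$\operatorname{dist}(f,M(A))^2\ge\sum_t\|Q_{k_t,A}G_t\|^2. \tag{6}$$

A nonzero element of $\mathscr P_k$ vanishes only on a null subset of the sphere. Hence, if $A$ consists of $t$ points drawn successively from absolutely continuous conditional distributions, then almost surely
$$\dim Z_k(A)=(N_k-t)_+\qquad\text{for all }k. \tag{7}$$

## 4. ESTIMATES IN SPACES OF HOMOGENEOUS POLYNOMIALS

The first result will be used for the lower bounds.

**THEOREM 2.** *Let $k,n,T$ be positive integers and $0<\varepsilon<1$. Let $C$ be a positive semidefinite operator on $\mathscr P_k$ with $\operatorname{tr}C\le1$ and $\|C\|\le\eta$. Suppose that*
$$\varepsilon^2T/\eta\ge c_0\,dn\log(2N_k/\varepsilon), \tag{8}$$
*where $c_0$ is a sufficiently large absolute constant. Then there are $G_1,\dots,G_T\in\mathscr P_k$ with $\sum_t\|G_t\|^2=\operatorname{tr}C$ such that*
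$$\sum_t\|Q_{k,A}G_t\|^2\ge\operatorname{tr}(Q_{k,A}C)-\varepsilon\qquad\text{whenever }\operatorname{card}A\le n .$$

We need a covering estimate that is insensitive to nearly coincident directions.

**LEMMA 4.** *The set $\{Q_{k,A}:\operatorname{card}A\le n\}$ contains an $\varepsilon/4$-net, in the operator norm, with at most $\exp(c\,dn\log(2N_k/\varepsilon))$ elements.*

*Proof.* Write $N=N_k$. Deleting points without changing $Q_{k,A}$, we may assume that $A=\{a_1,\dots,a_p\}$ and that the $e_k(a_i)$ are linearly independent. Thus $p\le\min(n,N)$. The case $p=0$ gives one projection, so fix $p\ge1$.

Let $Y$ be the $N\times p$ matrix with columns $e_k(a_i)$ in an orthonormal basis. Then $Q_{k,A}=I-Y(Y^{\mathsf T}Y)^{-1}Y^{\mathsf T}$. Its entries lie in $[-1,1]$ and have the form $R_{ij}/\Delta$, where $\Delta=\det(Y^{\mathsf T}Y)>0$. Both $R_{ij}$ and $\Delta$ are polynomials of degree at most $2kp\le2N^2$ in the $dp$ coordinates of the points.

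The signs of the polynomials
$$R_{ij}-\frac{q\varepsilon}{4N}\Delta,\qquad1\le i,j\le N,\quad q\in\mathbf Z,\quad|q|\le4N/\varepsilon+1,$$
determine every entry to within $\varepsilon/(4N)$, and hence the operator to within $\varepsilon/4$. By (A.5) there are at most $(cN^5/\varepsilon)^{dp}$ sign vectors. Choose one projection for each sign vector that occurs, and sum over $p$. ∎

*Proof of Theorem 2.* Let $v_i$ be an orthonormal basis of eigenvectors of $C$, with eigenvalues $w_i$. Take independent symmetric random signs $\sigma_{ti}$ and put
$$G_t=T^{-1/2}\sum_i\sigma_{ti}\sqrt{w_i}\,v_i .$$
Then $\sum_t\|G_t\|^2=\operatorname{tr}C$.

For a fixed orthogonal projection $Q$, the sum $\sum_t\|QG_t\|^2$ is a quadratic form in the signs. Its matrix $B$ is block diagonal, with $T$ blocks equal to $C^{1/2}QC^{1/2}/T$. Thus
$$\operatorname{tr}B=\operatorname{tr}(QC)\le1,\qquad\|B\|\le\eta/T,\qquad\|B\|_{HS}^2\le\eta/T .$$
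By (A.6), the form differs from $\operatorname{tr}(QC)$ by more than $\varepsilon/2$ with probability at most $2\exp(-c\varepsilon^2T/\eta)$.

By (8), some choice of signs avoids this event for every $Q$ in the net of Lemma 4. Passing from the net to an arbitrary $Q_{k,A}$ changes each of the two quantities by at most $\varepsilon/4$. ∎

The second result supplies the directions for the upper bound.

**THEOREM 3.** *Fix $r$ and $d$. For every $n$ there is a random set $A\subset S^{d-1}$ of $n$ points such that almost surely $Q_{k,A}=0$ for $k<k_0$, and*
$$\mathbf E\|Q_{k,A}F\|^2\le(\Gamma^2+o(1))\Big(\frac{N_k}n\Big)^\alpha\|F\|^2,\qquad F\in\mathscr P_k,\quad k\ge k_0 .$$
*Here $o(1)\to0$ as $n\to\infty$, uniformly in $k$ and $F$.*

Put
$$I_{k,A}(a)=\|Q_{k,A}e_k(a)\|^2=\max\{V(a)^2:V\in Z_k(A),\ \|V\|\le1\}.$$
This is the sum of the squares of an orthonormal basis of $Z_k(A)$, so its integral over the sphere is $\dim Z_k(A)$. The next lemma shows that a point drawn for one degree also serves all smaller degrees.

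**LEMMA 5.** *Let $D=\dim Z_K(A)>0$, and let $a$ be drawn with density $I_{K,A}/D$. For all $k\le K$ and $F\in\mathscr P_k$,*
$$\mathbf E\|Q_{k,A\cup\{a\}}F\|^2\le(1-1/D)\|Q_{k,A}F\|^2 .$$

*Proof.* If $V\in Z_k(A)$, then the function $\omega\mapsto(a\cdot\omega)^{K-k}V(\omega)$ belongs to $Z_K(A)$. It has the same value as $V$ at $a$, and its norm is at most $\|V\|$. Hence $I_{k,A}\le I_{K,A}$ everywhere.

Now let $V=Q_{k,A}F$. The space $Z_k(A\cup\{a\})$ is the orthogonal complement of $Q_{k,A}e_k(a)$ in $Z_k(A)$. So if $I_{k,A}(a)>0$, then
$$\|Q_{k,A\cup\{a\}}F\|^2=\|V\|^2-\frac{V(a)^2}{I_{k,A}(a)}\le\|V\|^2-\frac{V(a)^2}{I_{K,A}(a)} .$$
The resulting inequality also holds when $I_{k,A}(a)=0<I_{K,A}(a)$, because then $V(a)=0$. Since $I_{K,A}>0$ almost everywhere, integration against $I_{K,A}/D$ proves the lemma. ∎

*Proof of Theorem 3.* In both constructions below, the first assertion follows from (7).

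*The case $\alpha\le1/2$.* Here the usual Monte Carlo argument (cf. [1]) suffices. Take independent uniformly distributed points $a_1,\dots,a_n$, and put
$$Y=\frac{|S^{d-1}|}n\sum_iF(a_i)e_k(a_i),\qquad x=N_k/n .$$
By rotation invariance, $\|e_k(a)\|^2=N_k/|S^{d-1}|$. Therefore $\mathbf EY=F$ and $\mathbf E\|Y-F\|^2\le x\|F\|^2$. Since $Q_{k,A}Y=0$,
$$\mathbf E\|Q_{k,A}F\|^2\le\mathbf E\Big\|F-\frac Y{1+x}\Big\|^2\le\frac x{1+x}\|F\|^2\le\alpha^\alpha(1-\alpha)^{1-\alpha}x^\alpha\|F\|^2 .$$
The last step is the weighted inequality between the arithmetic and geometric means.

*The case $\alpha>1/2$.* Let $X=\alpha^{1/(\alpha-1)}$, with $X=e$ for $\alpha=1$. Then $X>1$ and $X^{-\alpha}=\Gamma^2$. Define
$$\tau(x)=\alpha x^\alpha\int_x^Xy^{-\alpha}dy,\qquad1\le x\le X .$$
We have $\tau(1)=1$ and $\tau(X)=0$. The ratio $\tau(x)/x=\alpha\int_1^{X/x}y^{-\alpha}dy$ is strictly decreasing, so $\tau(x)<x$ for $x>1$. Moreover,
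$$\tau'(x)=-\alpha\,\frac{x-\tau(x)}x .$$
Hence $\tau$ has a decreasing inverse $\xi:[0,1]\to[1,X]$, and the substitution $u=\tau(y)$ gives
$$\int_0^{\tau(x)}\frac{du}{\xi(u)-u}=\alpha\log\frac Xx,\qquad1\le x\le X. \tag{9}$$

For $t=0,\dots,n-1$, let $K_t$ be the least $K$ with $N_K\ge n\,\xi(t/n)$. Then $K_t\ge k_0$. Since $N_K/N_{K-1}=1+m/K$,
$$N_{K_t}\le(1+\delta)\,n\,\xi(t/n),\qquad\delta=m/k_0\to0 .$$
Start with $A_0=\varnothing$. Obtain $A_{t+1}$ from $A_t$ by adding a point drawn as in Lemma 5 with $K=K_t$, and put $A=A_n$. By (7), the dimension $D$ at step $t$ is almost surely $N_{K_t}-t>0$.

Let $k\ge k_0$ and $x=N_k/n>1$. If $x\ge X$, then $\Gamma^2x^\alpha\ge1$ and there is nothing to prove. Otherwise $K_t\ge k$ for all $t\le n\tau(x)$, so Lemma 5 applies at these steps. The remaining steps cannot increase the norm of the projection. Thus
$$\mathbf E\|Q_{k,A}F\|^2\le\exp\Big(-\frac1n\sum_{0\le t\le n\tau(x)}\Phi_\delta(t/n)\Big)\|F\|^2,\qquad\Phi_\delta(u)=\frac1{(1+\delta)\xi(u)-u}.$$

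The function $\Phi_\delta$ is increasing, so the normalized sum is at least its integral over $[0,\lfloor n\tau(x)\rfloor/n]$. By (9), $\Phi_0$ is integrable on $(0,1)$, and $\Phi_\delta\to\Phi_0$ in $L_1(0,1)$ by dominated convergence. Hence the normalized sum is at least $\alpha\log(X/x)-o(1)$, uniformly in $x$. This gives the required factor $(1+o(1))X^{-\alpha}x^\alpha$. ∎

## 5. PROOF OF THEOREM 1

Every sequence of pairs with $n+d\to\infty$ has a subsequence along which either $d$ is constant or $d\to\infty$. It suffices to prove (a) in these two cases. In both, $\nu\to\infty$. In the second, $\gamma$ and $\Gamma$ tend to $1$.

*Proof of the Lower Bound in* (a). Apply Theorem 2 with $C=I/N_k$ and $\eta=1/N_k$. Then $\operatorname{tr}(Q_{k,A}C)\ge1-n/N_k$ whenever $\operatorname{card}A\le n$.

Take $T=l=\lceil\nu^{1/3}\rceil$ and $h=2l+2s+2$, so that $Th=o(\nu)$. Since $h$ is even, we may regard $G_t$ as an element of $\mathscr P_{k+(t-1)h}$ and apply Lemma 2. After normalizing the resulting function, we obtain from (5) and (6)
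$$E_{n,d}^2\ge\frac{1-n/N_k-\varepsilon}{\big[(1+1/l)(\nu_k+Th)\big]^{2r}}, \tag{10}$$
provided that
$$\varepsilon^2\,T\,N_k/n\ge c_0\,d\log(2N_k/\varepsilon). \tag{11}$$
Fix $0<\varepsilon<1$.

Let $d$ be fixed. Choose $k=k(n)$ so that $n/N_k\to\theta=\alpha/(1+\alpha)$. Then $\nu_k/\nu\to\theta^{-1/m}$. Condition (11) holds for large $n$, since its left side grows as a power of $n$ and its right side logarithmically. Hence
$$\liminf_{n\to\infty}\nu^{2r}E_{n,d}^2\ge(1-\theta-\varepsilon)\theta^\alpha .$$
As $\varepsilon\to0$, the right side tends to $\gamma^2$.

Now let $d\to\infty$, and choose $k=k_0+\lceil\varepsilon\nu\rceil$. Since $k_0+m\le2\nu$ and $k\le2\nu$,
$$\frac{N_k}n\ge\prod_{j=1}^m\frac{k+j}{k_0+j}\ge(1+\varepsilon/2)^m,\qquad\log N_k\le m\log(2\nu+1).$$
Therefore (11) holds for all large $d$, whatever the value of $n$. Also $n/N_k\to0$. From (10),
$$\liminf\nu^{2r}E_{n,d}^2\ge(1-\varepsilon)(1+\varepsilon)^{-2r},$$
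and it remains to let $\varepsilon\to0$. ∎

*Proof of* (b). For any $A$ with at most $n$ points, $Z_{k_0}(A)$ contains a unit vector. Apply Lemma 2 and (6) to this vector, with $T=1$ and $l=\lceil\sqrt\nu\,\rceil$. This gives
$$E^*_{n,d}\ge\big[(1+1/l)(\nu+2l+2s+2)\big]^{-r}.$$
On the other hand, by (7) there is a set $A$ of $n$ points with $Q_{k,A}=0$ for all $k<k_0$. Lemmas 1 and 3 then give $E^*_{n,d}\le(\nu-s)^{-r}$ whenever $\nu>s$. ∎

*Proof of the Upper Bound in* (a). If $d\to\infty$, the bound follows from $E_{n,d}\le E^*_{n,d}$ and (b).

Let $d$ be fixed, let $f\in W_2^{r,d}$, and let $A$ be the random set of Theorem 3. By Lemma 3 and the inequality $N_k\le\nu_k^m/m!$,
$$\mathbf E\operatorname{dist}(f,M(A))^2\le(\Gamma^2+o(1))\,(m!\,n)^{-\alpha}\sum_{k\ge k_0}\nu_k^{2r}\|F_k\|^2 .$$
By Lemma 1 the sum is at most $(1-s/\nu)^{-2r}$. By (1), $(m!\,n)^{-\alpha}=(1+o(1))\nu^{-2r}$. Hence some realization of $A$, depending on $f$, satisfies
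$$\operatorname{dist}(f,M(A))\le(\Gamma+o(1))\nu^{-r},$$
with $o(1)$ independent of $f$. ∎

*Proof of* (c). Let $d=2$, so that $N_k=\nu_k=k+1$. Adding $q$ pairwise nonparallel directions to any set $A$ makes $Q_{k,A}=0$ for all $k<q$.

By a *family* we mean a finite list of vectors $G_j\in\mathscr P_{k_j}$ with assigned degrees $k_j$, which may repeat. Define its *weight* and its *$n$-defect* as
$$\sum_j(k_j+1)^{2r}\|G_j\|^2\qquad\text{and}\qquad\inf_{\operatorname{card}A\le n}\sum_j\|Q_{k_j,A}G_j\|^2 .$$
Let $\beta_n$ be the supremum of the $n$-defects of the families of weight at most $1$. The sequence $\beta_n$ is nonincreasing, and $\beta_n\le n^{-2r}$. Allowing complex vectors does not change $\beta_n$, since they can be split into real and imaginary parts.

*Step 1: the limit $\beta=\lim n^{2r}\beta_n$ exists.* Write $\omega=(\cos\vartheta,\sin\vartheta)$. Multiplication by $e^{ik\vartheta}$ identifies the complexification of $\mathscr P_k$ isometrically with the polynomials of degree at most $k$ in $z=e^{2i\vartheta}$. Directions, taken up to sign, become points of the unit circle.

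Fix positive integers $p,q$. For $k\ge pq$, a polynomial of degree at most $k$ has the orthogonal decomposition
$$G(z)=\sum_{j=0}^{p-1}z^jG^{(j)}(z^p),\qquad\deg G^{(j)}\le k^{(j)}=\lfloor(k-j)/p\rfloor ,$$
and $k^{(j)}+1\le(1+1/q)k/p$. Let $A'$ be the preimage of a set $A$ under $z\mapsto z^p$. Then $G$ vanishes on $A'$ exactly when every $G^{(j)}$ vanishes on $A$. Consequently
$$\|Q_{k,A'}G\|^2=\sum_j\|Q_{k^{(j)},A}G^{(j)}\|^2 .$$
In a given family, dispose of the degrees below $pq$ by means of $pq$ directions, and decompose the other vectors as above. We obtain
$$\beta_{p(n+q)}\le(1+1/q)^{2r}p^{-2r}\beta_n .$$
Letting $p\to\infty$ and using monotonicity,
$$\limsup_{j\to\infty}j^{2r}\beta_j\le(1+1/q)^{2r}(n+q)^{2r}\beta_n .$$
Take the lower limit as $n\to\infty$, and then let $q\to\infty$.

*Step 2: $\limsup n^{2r}E_{n,2}^2\le\beta$.* Let $q>s$ and $f\in W_2^{r,2}$. By Lemma 1, any finite set of components $F_k$ with $k\ge q$ is a family of weight at most $(1-s/q)^{-2r}$. The tails of $\sum\|F_k\|^2$ tend to zero, so Lemma 3 gives
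$$E_{n+q,2}^2\le(1-s/q)^{-2r}\beta_n .$$
Let $n\to\infty$ and then $q\to\infty$.

*Step 3: $\liminf n^{2r}E_{n,2}^2\ge\beta$.* Fix $0<\delta<1$. Let $n$ be large and $n'=n+\lceil\delta n\rceil$. Choose a family of weight at most $1$ whose $n'$-defect is at least $\beta_{n'}-(\delta/n)^{2r}$, and delete the vectors with degrees outside $[\delta n,n/\delta]$. The low degrees are disposed of by $\lceil\delta n\rceil$ directions, and the vectors of high degree have total squared norm at most $(\delta/n)^{2r}$. So the remaining family has $n$-defect at least
$$\beta_{n'}-2(\delta/n)^{2r}. \tag{12}$$
Its total squared norm is at most $(\delta n)^{-2r}$.

Put $b=2\lfloor\delta^2n/2\rfloor$. Round each even degree up to a number of the form $2jb$, and each odd degree up to a number of the form $(2j+1)b+1$. By (5) the defect does not decrease. Each degree increases by less than $2b$, and distinct degrees now differ by at least $b-1$.

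Consider the vectors $G_j$ that now have a given degree $k$. Let $w=\sum\|G_j\|^2$, which we may assume positive, and let $C=w^{-1}\sum G_j\otimes G_j$. Then
$$\operatorname{tr}C=1,\qquad\sum\|Q_{k,A}G_j\|^2=w\operatorname{tr}(Q_{k,A}C).$$
Fewer than $n^{2/3}$ eigenvalues of $C$ exceed $\eta=n^{-2/3}$. Keep the corresponding unit eigenvectors, multiplied by the square roots of the eigenvalues. To the rest of $C$ apply Theorem 2 with $T=\lceil n^{2/3}\rceil$ and $\varepsilon=n^{-1/7}$. Condition (8) holds for large $n$, because its left side is at least $n^{22/21}$ and its right side is $O(n\log n)$.

After multiplication by $\sqrt w$, we have replaced the vectors of degree $k$ by at most $2T$ vectors with the same total squared norm. Doing this for every $k$ decreases the defect by at most $n^{-1/7}(\delta n)^{-2r}$.

Take $l=\lceil n^{1/4}\rceil$ and $h=2l+2s+2$, and assign to the new vectors of degree $k$ the degrees $k,k+h,k+2h,\dots$. For large $n$ we have $2Th\le b-1$, so Lemma 2 applies to the whole new family. A vector of original degree $k_j\ge\delta n$ has been absorbed into vectors whose degrees $k'$ satisfy
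$$\nu_{k'}+h\le k_j+1+3b\le(1+3\delta)(k_j+1).$$
Hence the resulting function $f$ satisfies
$$\max_{0\le\rho\le r}\|\mathscr D^\rho f\|_2\le\big[(1+1/l)(1+3\delta)\big]^r .$$
By (5), (6) and (12),
$$\liminf_{n\to\infty}n^{2r}E_{n,2}^2\ge(1+3\delta)^{-2r}\big((1+\delta)^{-2r}\beta-2\delta^{2r}\big).$$
Letting $\delta\to0$ completes the proof of Theorem 1. ∎

## APPENDIX

### Bessel Functions and Polynomials on the Ball

For $\mu>0$ and integers $j\ge0$ (see [21]),
$$\int_0^\infty J_\mu(\lambda)J_{\mu+2j}(\lambda)\frac{d\lambda}\lambda=\frac{\delta_{j0}}{2\mu}. \tag{A.1}$$
For $\mu,\lambda>0$,
$$J_{\mu-1}(\lambda)+J_{\mu+1}(\lambda)=\frac{2\mu}\lambda J_\mu(\lambda),\qquad|J_\mu(\lambda)|\le\frac{(\lambda/2)^\mu}{\mu!}, \tag{A.2}$$
where $\mu!=\int_0^\infty t^\mu e^{-t}dt$. As $\lambda\to0$, $J_\mu(\lambda)$ is asymptotic to the bound in (A.2).

Let $Y$ run over a real orthonormal basis of spherical harmonics. Denote the degree of $Y$ by $j$, let $p\ge0$ be an integer, and put $k=j+2p$. The Zernike polynomials
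$$\sqrt{2\nu_k}\;|x|^j\,P_p^{(0,\,j+d/2-1)}(2|x|^2-1)\,Y(x/|x|),$$
where $P_p^{(\cdot,\cdot)}$ is the Jacobi polynomial, form an orthonormal basis of $L_2(B^d)$. After extension by zero, their Fourier transforms at $\lambda\omega$ are
$$i^k\sqrt{2\nu_k}\,\lambda^{-d/2}J_{\nu_k}(\lambda)\,Y(\omega) \tag{A.3}$$
(see [10, 18]). The space $\mathscr P_k$ is spanned by the harmonics of degrees $k,k-2,\dots$, which gives (3).

### Interpolation, Signs of Polynomials and Concentration

Let $U$ be a linear map from finitely supported complex sequences into an $L_2$ space. Let $w$ be a positive function and let $v_j>0$. If
$$\|w^\rho Ux\|_2^2\le\sum_jv_j^{2\rho}|x_j|^2\qquad\text{for all }x \tag{A.4}$$
holds for $\rho=0$ and $\rho=s$, then it holds for $0\le\rho\le s$ (Stein and Weiss [19]).

For $q\ge1$ real polynomials of degree at most $D$ in $v$ variables, where $D,v\ge1$, the number of sign vectors in $\{-1,0,1\}^q$ that they take is at most
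$$(cDq)^v \tag{A.5}$$
(Warren [20], Pollack and Roy [16]).

If $\sigma$ is a vector of independent symmetric random signs and $B$ is a real matrix, the Hanson–Wright inequality [17] states that
$$\mathbf P\big(|\sigma^{\mathsf T}B\sigma-\operatorname{tr}B|>t\big)\le2\exp\Big(-c\min\Big\{\frac{t^2}{\|B\|_{HS}^2},\frac t{\|B\|}\Big\}\Big). \tag{A.6}$$

### Verification of (2)

The first inequality follows from $(1+\alpha)\gamma^2=(1+1/\alpha)^{-\alpha}>1/e$. For $\alpha>1/2$,
$$\log\Gamma^{-2}=\int_0^1\frac{\alpha\,du}{\alpha(1-u)+u}>\int_0^1\frac{\alpha\,du}{\alpha(1-u)+1}=\log(1+\alpha).$$
For $\alpha\le1/2$, the inequality of the means gives $\Gamma^2\le\alpha^2+(1-\alpha)^2\le1-\alpha<1/(1+\alpha)$. In the same range,
$$\log(\Gamma^2/\gamma^2)=(1-\alpha)\log(1-\alpha)+(1+\alpha)\log(1+\alpha)\le2\alpha^2 .$$
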